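# FAULTY ELEMENT DIAGNOSTICS OF LARGE LINEAR AND SQUARE ARRAYS FROM NEAR-FIELD INTENSITIES, BEYOND THE DEGREES-OF-FREEDOM LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract** - It has been asserted that no algorithm can diagnose an array whose number $N$ of radiators exceeds the number $N_c$ of degrees of freedom of the measured field. We prove that this is not so, even for intensity data. We consider linear and square half-wavelength arrays of isotropic radiators, each either off or in one of finitely many equispaced phase states. They are observed on a centred window, at a distance of at least half the array diameter. The faults are arbitrary, provided that some radiator works within a fixed number of wavelengths of each end (or of two opposite corners).

For every fixed geometry and all large $N$, one sweep of $O(N^2)$ operations recovers the state, up to a common phase, from $O(N_c)$ intensities. The tolerated error is a fraction of the intensity of one radiator, and does not depend on $N$. If the states of a suitable bounded set of end radiators are known, the optimal fraction is $\exp[-\Theta(N/N_c)]$ for large $N/N_c$, and the sweep attains this law. Without that information, the sweep tolerates Gaussian noise of the optimal order in $N$.

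## 1. INTRODUCTION

The dead radiators of a large array must often be located from intensities recorded on a single surface. The data are then quadratic in the unknown on/off vector, and a least-squares search can stop at a spurious minimum.

Castaldi, Pierro and Pinto [1] attacked this problem with a mean field neural net. Their convergence result rests on a condition on the threshold function which they could not verify. In their experiments the success rate collapsed as $N$ approached $N_c$, and they stated that every algorithm must fail from there on [1, eq. (39)]. In their geometry this means $2d/D\ge1$, where $D$ is the array diameter and $d$ the measurement distance. They also asked for an extension to multi-state radiators.

Genetic algorithms [2] and compressive sensing [3] have also been applied to phaseless diagnostics, with numerical and experimental support. Rigorous results are available for neighbouring problems.

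For linear Fourier data, discreteness is known to compensate for missing bandwidth [4, 5, 6]. In particular, Borwein and Erdélyi [5] showed that the least maximum modulus of a nonzero $\{0,\pm1\}$ polynomial on a short arc of length $\theta$ is $\exp[-\Theta(1/\theta)]$. For Fourier intensities, distinct discrete signals can give identical data [7]. Lattice reduction solves discrete phase retrieval for random measurement vectors and very precise data [8].

For near-field intensities there are uniqueness theorems in the presence of a known reference wave [9, 10]. There are also stability estimates for the linearized paraxial problem [11], whose constants deteriorate as the Fresnel number grows. None of these results gives stable and efficient recovery from intensities on a small window.

In this paper we give such a method for large linear and square arrays with $2d/D\ge1$, for any fixed value of $N/N_c$. The faults need be neither few nor random: we only require a working radiator near each of two opposite tips. The error tolerance, in units of the intensity of one radiator, is independent of $N$. When the radiators near the tips have known states, we determine its dependence on $N/N_c$ up to the constant in the exponent. Thus $N/N_c$ sets the precision needed for diagnosis, and does not limit the number of radiators that can be diagnosed. For on/off arrays the sweep can be run as a neural net having exactly one equilibrium at every gain.

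Three ingredients are borrowed. Recursive reconstruction from corner reference points was developed by Fienup [12], who starts from the complete autocorrelation. The use of complex analysis to extract a leading coefficient follows [5], and it was applied one variable at a time in [13]. Obtaining an approximate inverse from such an estimate by duality follows Moitra and Saks [14]. The new steps concern the conjugate (twin) image. We show that wavefront curvature separates it from the true image, uniformly in $N$, and that the branch points of the spherical wave allow the recursion to start without a known reference.

Section 2 sets up the problem. Section 3 constructs the measurement weights. Section 4 gives the algorithm and the main theorem, and Section 5 its neural net form. Lower bounds are proved in Section 6, and conclusions are drawn in Section 7. Two auxiliary lemmas are proved in Appendices A and B.

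## 2. ARRAY DIAGNOSTICS FROM INTENSITY MEASUREMENTS

Let $n=1$ for a linear array observed on a parallel line, and $n=2$ for a square array observed on a parallel plane. For $n=1$, all second components below are to be omitted. We take $d$ as the unit of length and put

$$\rho=D/2\le1,\qquad b=\rho e_1,\qquad A=\{y:\ |y_1|+|y_2|\le\rho\}.$$

The points $\pm b$ are the *tips* of the aperture $A$. Let $\Gamma=\pi\mathbb Z$ for $n=1$, and let $\Gamma$ be generated by $(\pi/\sqrt2)(1,\pm1)$ for $n=2$. With $k$ the wavenumber, the $N$ radiators occupy the half-wavelength grid

$$Y=A\cap(b+k^{-1}\Gamma),\qquad 2k\rho=\pi\sqrt n\,(N^{1/n}-1).$$

Note that $Y=-Y$. The radiator $y$ produces the spherical wave

$$E_y(x)=\frac{e^{ikR(x-y)}}{R(x-y)},\qquad R(w)=\sqrt{1+w\cdot w}. \tag{1}$$

The peak intensity of one radiator is thus one.

A state is a vector $s\in\Sigma^Y$, where $\Sigma$ consists of $0$ and the $P$-th roots of unity. The on/off case is $P=1$. States differing by a common $P$-th root of unity are identified. The data are

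$$I_r=\Big|\sum_{y\in Y}s_yE_y(x_r)\Big|^2+\varepsilon_r,\qquad r=1,\dots,M. \tag{2}$$

Here the $x_r$ are the points of $\tau\mathbb Z^n$ in the window $|x|\le\theta$, with $0<\theta\le1$ and $\tau\le1/(k\rho)$. We put

$$N_c=\theta^nN,\qquad \nu=N/N_c=\theta^{-n}. \tag{3}$$

For $n=1$ this is asymptotically the count used in [1], where $\theta=\rho$. For $n=2$ it is the analogous count, up to a numerical factor. The coarsest allowed sampling has $M\le CN_c$ for large $N$, so that $M$ can be a small fraction of $N$.

**Definition I** - Let $L$ be a positive integer. A state is *$L$-anchored* if it has a nonzero entry within $L$ wavelengths of each tip. •

The positions of these entries are not assumed known. Under independent faults of probability $P_F<1$, the condition holds with probability at least $1-2P_F^{L^n}$.

Throughout, $c$ and $C$ denote positive constants depending at most on $P$ and $L$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $\rho$, $\theta$ and fixed weight functions. They are uniform in $\tau$, in the state and in the radiators concerned. Limits refer to $N\to\infty$ with $\rho,\theta$ fixed.

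## 3. PROPERTIES OF THE WEIGHTS

Let $a\in A$, with $a_1\ge0$, be the position to be tested. We look for its interference with the radiators near $-b$, and accordingly write

$$\frac{E_y\overline{E_{y'}}}{E_a\overline{E_{-b}}}=m\,e^{ik\Phi},\qquad \Phi=R(x-y)-R(x-a)+R(x+b)-R(x-y'). \tag{4}$$

The positive amplitude $m$ has uniformly bounded derivatives of each order. Let $\xi(w)=\nabla R(w)=w/R(w)$, with Jacobian $\xi'$, and put

$$\alpha(x)=\xi(x-a),\qquad\gamma(x)=\xi(x+b),\qquad\mu=\rho(\rho-a_1).$$

We shall use the cone and the half lattice

$$\Gamma_+=\{q\in\Gamma:|q_2|\le q_1\},\qquad \Gamma_{\rm lex}=\{p\in\Gamma:\ p_1>0,\ \text{or}\ p_1=0\le p_2\}.$$

The twin pair $(y,y')=(b,-a)$ has $\nabla\Phi(0)=0$. To reject it, we place all weights slightly off centre, in the ball

$$W=\{x:|x+he_1|<c_1h\},\qquad h=\min(h_0,\theta/2).$$

Here $c_1<1$ is a small absolute constant, and $h_0$ is small in terms of $P$ and $L$.

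**Lemma I** - If $c_1,h_0$ are small enough, then for $x\in W$ and $y,y'\in A$:

(i) if $y_1\le a_1$, then $|\nabla\Phi|\ge c(|a-y|+|y'+b|)$;

(ii) if $y_1'\ge-a_1$, then $|\nabla\Phi|\ge c(|b-y|+|y'+a|+h\mu)$;

(iii) if $p_1\ge0$ and $q\in\Gamma_+$, then $|\nabla(p\cdot\alpha+q\cdot\gamma)|\ge c(|p|+|q|)$, and

$$q\cdot\xi'(b)\xi'(a)^{-1}e_1\ge c|q|. \tag{5}$$

*Proof* - Put $\ell=(1+a_1^2,\,a_1a_2)$. Since $\xi'(a)^{-1}=R(a)(\mathrm{Id}+aa^T)$, we have

$$\xi'(a)\ell=e_1/R(a),\qquad \xi'(b)=\mathrm{diag}\big(R(b)^{-3},R(b)^{-1}\big). \tag{6}$$

If $z_1\le a_1$, the Cauchy–Schwarz inequality gives

$$\ell\cdot z=z_1+a_1(a\cdot z)\le a_1(1+a\cdot z)\le a_1R(a)R(z),$$

with equality at $z=a$. Hence $u=\xi(a)-\xi(z)$ satisfies $\ell\cdot u\ge0$. Likewise, for $z'\in A$,

$$(1+\rho^2)z'_1\pm z'_2\le\rho(1+b\cdot z')\le\rho R(b)R(z'),$$

with equality at $z'=b$. Hence $v=\xi(b)-\xi(z')$ satisfies $|v_2|\le2v_1$. As $|a_1a_2|\le1/4$, we obtain

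$$\ell\cdot u\ge0,\qquad \ell\cdot v\ge v_1/2\ge|v|/5. \tag{7}$$

It follows that $|v|\le C|u+v|$, and so $|u+v|\ge c(|u|+|v|)$.

In case (i), $\nabla\Phi(0)=u+v$ with $z=y$ and $z'=-y'$. The map $\xi$ is bi-Lipschitz on the unit ball, and passing from $0$ to $x\in W$ changes $\nabla\Phi$ by at most $Ch(|u|+|v|)$. This proves (i).

By (6), the vectors $u=\xi'(a)p$ and $v=\xi'(b)q$ also satisfy (7). This proves (iii) in the same way, the left side of (5) being $R(a)\,\ell\cdot v$.

In case (ii), write

$$\begin{aligned}\Phi&=[R(x+a)-R(x-y')]+[R(x-y)-R(x-b)]+\Psi,\\ \Psi&=R(x-b)+R(x+b)-R(x-a)-R(x+a).\end{aligned} \tag{8}$$

At $x=0$ the brackets have gradients $u$ and $v$, with $z=-y'$ and $z'=y$.

The function $R(x-y)+R(x+y)$ is even in $y$. The $y$-gradients of its $x$-derivatives up to order seven are therefore at most $C\rho$ on $A$. Since $|b-a|\le\sqrt2(\rho-a_1)$, the corresponding derivatives of $\Psi$ are at most $C\mu$. As $\Psi$ is even in $x$, Taylor's formula gives on $W$

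$$|\nabla\Psi-w|\le C(c_1+h)h\mu,\qquad w=2h[\xi'(a)-\xi'(b)]e_1,\qquad |w|\le Ch\mu.$$

By (6) and $R(a)\le R(b)$,

$$\ell\cdot w=2h\left[\frac1{R(a)}-\frac{1+a_1^2}{R(b)^3}\right]\ge\frac{2h(\rho^2-a_1^2)}{R(b)^3}\ge\frac{h\mu}{\sqrt2}.$$

With (7), this yields $|u+v+w|\ge c(|u|+|v|+h\mu)$. The remainders are absorbed when $c_1$ and $h_0$ are small. •

We shall use the non-stationary phase estimate [15, Theorem 7.7.1] in the following form. Suppose that $\operatorname{Im}\varphi\ge0$, that $|\nabla\varphi|$ is at least a fixed multiple of $X$, and that the derivatives of $\varphi$ of orders one to seven are $O(X)$. Then

$$\int\chi e^{i\varphi}dx=O\big((1+X)^{-6}\big), \tag{9}$$

uniformly for $\chi$ bounded in $C^6$ and supported in a fixed compact set.

For a weight $\chi\in C_c^\infty(W)$, define

$$K(y,y')=\tau^n\sum_r\chi(x_r)m(x_r)e^{ik\Phi(x_r)},\qquad T(p,q)=\int\chi\,e^{i(p\cdot\alpha+q\cdot\gamma)}dx.$$

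**Lemma II** - Uniformly in $a$,

$$T(p,q)=O\big((1+|p|+|q|)^{-6}\big)\qquad(p_1\ge0,\ q\in\Gamma_+). \tag{10}$$

For $a\in Y$, with sums over $y,y'\in Y$,

$$\sum_{y_1\le a_1}\sum_{y'}\big|K(y,y')-T\big(k(a-y),k(y'+b)\big)\big|=o(1), \tag{11}$$

$$\sum_y\sum_{y'_1\ge-a_1}|K(y,y')|=O\big((1+k\mu)^{-2}\big). \tag{12}$$

*Proof* - Equation (10) follows from (9) and Lemma I(iii). By Poisson summation,

$$K(y,y')=\sum_{j\in\mathbb Z^n}\int\chi m\,e^{i(k\Phi-2\pi j\cdot x/\tau)}dx.$$

Since $\xi$ is 1-Lipschitz, $k|\nabla\Phi|\le4k\rho\le4/\tau$. For $j\ne0$ the phase gradient is thus at least $2|j|/\tau$. These terms contribute $O(k^{-6})$ to each $K$, and $O(k^{-2})$ to the sum over all pairs.

For (11), put $p=k(a-y)$ and $q=k(y'+b)$. By Lemma I(i), the term $j=0$ obeys the bound (10), which is summable over $\Gamma\times\Gamma$. For fixed $p,q$ we have $m\to1$ and $k\Phi\to p\cdot\alpha+q\cdot\gamma$, uniformly in $a$ and $x$. Dominated convergence gives (11).

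For (12), put $p=k(b-y)$ and $q=k(y'+a)$. By Lemma I(ii) and (8), the term $j=0$ is $O((1+|p|+|q|+k\mu)^{-6})$. Summing over $p,q\in\Gamma$ gives (12). •

We next need an estimate on analytic continuation. For $0<\kappa\le1$, let

$$\Pi=\{z:|\operatorname{Re}z|<\kappa,\ 0<\operatorname{Im}z<\kappa\},\qquad\Delta=\{z:|z-i\kappa/2|\le\kappa/8\}.$$

**Lemma III** - Let $G$ be holomorphic in $\Pi$, with $|G(z)|\le(\operatorname{Im}z)^{-5}$. Suppose that on an interval $J\subset[-\kappa/2,\kappa/2]$ its distributional boundary value is a function of $L^1$ norm at most $\epsilon$. Then $|G|\le C\epsilon^{c|J|}$ on $\Delta$, where $c,C$ depend only on $\kappa$. In particular, $G\equiv0$ if the boundary value vanishes on $J$.

*Proof* - See Appendix A. •

Let $\mathcal T$ be the set of patterns $t\in\Sigma^{\Gamma_+}$ having $t_q\ne0$ for some $|q|\le2\pi L$. It is compact in the product topology. Let $20\delta$ be the least distance between two elements of $\Sigma$.

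The next lemma shows that any such pattern near $-b$ can serve as a reference.

**Lemma IV** - If $h_0$ is small enough, then for every $a$ and every $t\in\mathcal T$ there is $\chi\in C_c^\infty(W)$ with $\|\chi\|_2\le e^{C\nu}$ and

$$\sum_{p\in\Gamma_{\rm lex}}\Big|\sum_{q\in\Gamma_+}\bar t_q\,T(p,q)-\mathbf 1_{p=0}\Big|<\delta. \tag{13}$$

*Proof* - Suppose that no $\chi$ with $\|\chi\|_2\le B$ satisfies (13), where $B\ge1$. The sequences $(\sum_q\bar t_qT(p,q))_p$ produced by such $\chi$ form a convex balanced subset of $\ell^1$. By the Hahn–Banach theorem there are numbers $|f_p|\le1$, with $|f_0|\ge\delta$, such that the distribution

$$F=\sum_{p\in\Gamma_{\rm lex}}\sum_{q\in\Gamma_+}f_p\bar t_q\,e^{i(p\cdot\alpha+q\cdot\gamma)}$$

satisfies $\|F\|_{L^2(W)}\le1/B$. We shall deduce that

$$|f_0|\le CB^{-ch^n}. \tag{14}$$

This forces $\log B\le Ch^{-n}\le C\nu$, and so proves the lemma.

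*a) Continuation in the first variable.* Take $\omega=\alpha(x)-\alpha(0)$ as coordinates, absorbing unimodular factors into the $f_p$. This change of variables is biholomorphic near $0$, with bounds independent of $\rho$ and $a$. The image of $W$ contains a box $J_1\times J_2$, with sides at least $ch$, lying within $Ch$ of the origin.

Regard $\gamma$ as a function of $\omega$. It is real for real $\omega$, and (5) says that $\partial_1(q\cdot\gamma)\ge c|q|$ at $\omega=0$. Hence, for a small absolute $\kappa$,

$$\operatorname{Im}\,q\cdot\gamma(z,\omega_2)\ge c|q|\operatorname{Im}z\qquad(z\in\Pi,\ -\kappa\le\omega_2\le\kappa). \tag{15}$$

Take $h_0$ so small that $J_1,J_2\subset[-\kappa/2,\kappa/2]$. For $\psi\in C_c^\infty(J_2)$ put

$$Q(z,\omega_2)=\sum_q\bar t_qe^{iq\cdot\gamma(z,\omega_2)},\qquad U(z;\psi)=\sum_pf_pe^{ip_1z}\int\psi(\omega_2)e^{ip_2\omega_2}d\omega_2.$$

For $n=1$, $\psi$ is a scalar and there is no integral. Write $\|\cdot\|$ for the $C^2$ norm in $\omega_2$. Two integrations by parts give $|U(z;\psi)|\le C\|\psi\|/\operatorname{Im}z$, and (15) gives $\|Q(z,\cdot)\|\le C(\operatorname{Im}z)^{-4}$. Thus $G(z)=U(z;Q(z,\cdot)\psi)$ is holomorphic and bounded by $C\|\psi\|(\operatorname{Im}z)^{-5}$.

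Its boundary value on $J_1$ is $\int F\psi\,d\omega_2$. To see this, integrate $G(\omega_1+i\eta)$ against a test function of $\omega_1$. By (9), (15) and Lemma I(iii), the terms of the resulting series obey (10) uniformly for small $\eta\ge0$. We may therefore let $\eta\to0$ termwise. Lemma III now gives

$$|U(z;Q(z,\cdot)\psi)|\le CB^{-ch}\|\psi\|\qquad(z\in\Delta). \tag{16}$$

*b) Division by the reference.* The function $Q$ is holomorphic on a fixed complex neighbourhood of $\Delta\times\{0\}$. It is not identically zero. Indeed, $\gamma$ is locally biholomorphic, and $\sum\bar t_qe^{iq\cdot\zeta}$ is a nonzero power series in the exponentials associated with the generators of $\Gamma_+$. Hence some derivative $\partial_2^jQ(z,0)$ is nonzero at an interior point of $\Delta$.

Moreover, $Q$ depends continuously on $(\rho,a,t)$. These parameters range over a compact set once $\rho=0$ is included. A finite covering therefore gives, for each parameter value, an order $j\le C$, a disc in $\Delta$ of radius at least $c$, and a choice of $V=\operatorname{Re}Q$ or $V=\operatorname{Im}Q$, such that

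$$|\partial_2^jV(z,\omega_2)|\ge c\qquad\text{for $z$ in the disc and real }|\omega_2|\le c.$$

For $n=1$ we have $j=0$. Decrease $h_0$ so that this range of $\omega_2$ includes $J_2$.

Divide $J_2$ into $2j+1$ equal closed parts. For fixed $z$, choose a point minimizing $|V(z,\cdot)|$ in each of the $j+1$ odd-numbered parts. The divided difference at these points has modulus at least $c/j!$. Hence $|V(z,\cdot)|\ge ch^j$ throughout one of the parts. A single part $J'$ serves for all $z$ in a closed set $\Delta'\subset\Delta$ of area at least $c$.

Applying (16) to $\psi/Q(z,\cdot)$, we obtain

$$|U(z;\psi)|\le Ch^{-3j}B^{-ch}\|\psi\|\qquad(z\in\Delta',\ \operatorname{supp}\psi\subset J').$$

*c) The leading row.* The function $U(z;\psi)$ is a power series in $\zeta=e^{i\pi z/\sqrt n}$, with coefficients bounded by $C\|\psi\|$. Call its constant term $U_0(\psi)$. The image of $\Delta'$ has area at least $c$ and lies in a disc $|\zeta|\le1-c$. The area mean value inequality for $\log|U|$ on this disc gives

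$$|U_0(\psi)|\le C\big(h^{-3j}B^{-ch}\big)^c\|\psi\|. \tag{17}$$

For $n=1$ this is (14).

*d) The leading element.* Let $n=2$. Choose $\psi_0\ge0$ with integral one, supported within $|J'|/4$ of zero, and with $\|\psi_0\|\le Ch^{-3}$. The function

$$G_0(z)=\sum_{p_1=0\le p_2}f_p\Big(\int\psi_0e^{ip_2\omega_2}d\omega_2\Big)e^{ip_2z}$$

is a power series in $e^{i\sqrt2\pi z}$, with coefficients bounded by one and constant term $f_0$. On the middle third of $J'$ it equals $U_0(\psi_0(\cdot-z))$. By (17), its modulus there is at most $Ch^{-C}B^{-ch}$.

Since $h^{-Ch}$ is bounded, Lemma III gives $|G_0|\le CB^{-ch^2}$ on $\Delta$. The mean value argument of part c) then gives (14). •

Lemma IV requires a known pattern near one tip, and (12) is small only away from the tips. The following lemma removes both difficulties.

**Lemma V** - Let $a=b$. As $\chi$ ranges over $C_c^\infty(W)$, the arrays $(T(p,q))_{p,q\in\Gamma_+}$ are dense in $\ell^1(\Gamma_+\times\Gamma_+)$.

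*Proof* - Let $f_{pq}$ be bounded, and suppose that $F=\sum f_{pq}e^{i(p\cdot\alpha+q\cdot\gamma)}$ vanishes as a distribution on $W$. By the Hahn–Banach theorem it suffices to show that all $f_{pq}$ vanish.

The series converges locally uniformly on the open subset of $\mathbb C^n$ where the principal branches of $R(x\pm b)$ are holomorphic and both $\operatorname{Im}\alpha$ and $\operatorname{Im}\gamma$ lie in the cone $|v_2|<v_1$. The substitution $w=\sinh u$, $0<\operatorname{Im}u<\pi/2$, shows that $w/\sqrt{1+w^2}=\tanh u$ has positive imaginary part on the upper half plane slit along $[i,i\infty)$. Our open set therefore contains the strip

$$\{x:\ 0<\operatorname{Im}x_1<1,\ x_2=0\}.$$

Let $\Omega$ be the component containing this strip.

At the centre of $W$, both $\partial_1\alpha$ and $\partial_1\gamma$ are positive multiples of $e_1$. Near that point, for real $x_2$ and $\operatorname{Im}x_1\ge0$, we thus have

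$$\operatorname{Im}(p\cdot\alpha+q\cdot\gamma)\ge c(|p|+|q|)\operatorname{Im}x_1.$$

Integrate the series against a test function of $x_2$. The result is $O((\operatorname{Im}x_1)^{-4})$, and its boundary value is zero, by the argument in part a) above. Lemma III and the identity theorem give $F\equiv0$ on $\Omega$.

Now consider the point $b+ie_1$. It is singular for $\alpha$. However, $\gamma$ is holomorphic there, with imaginary part in the cone, because $\rho>0$. The functions

$$G_p=\sum_qf_{pq}e^{iq\cdot\gamma}$$

are therefore holomorphic and uniformly bounded on a ball about this point. Suppose that they do not all vanish, and let $p^0$ be the lexicographically first index with $G_{p^0}\not\equiv0$.

Take $v=(\cos\phi,\sin\phi)$ with small $\phi>0$, or $v=1$ if $n=1$. Since $|p_2|\le p_1$, the index $p^0$ is the unique minimizer of $p\cdot v$ among those with $G_p\not\equiv0$, and there is a positive gap to the next value.

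For $\eta$ slightly below one, the points $x=b+i\eta v$ belong to $\Omega$, as one sees by letting $\phi$ decrease to zero. At these points $\alpha=iXv$, with $X=\eta/\sqrt{1-\eta^2}$. The identity $\sum_pe^{-Xp\cdot v}G_p(x)=0$ shows that $G_{p^0}(b+i\eta v)$ decays exponentially in $X$ as $\eta\uparrow1$.

This function of $\eta$ is analytic at $\eta=1$ and vanishes there to infinite order, so it vanishes identically. Varying $\phi$, we find that $G_{p^0}$ vanishes on an open subset of $b+i\mathbb R^n$, and hence on the whole ball. This is a contradiction.

Thus all $G_p$ vanish. Since $\det\xi'=R^{-n-2}\ne0$, the map $\gamma$ is locally biholomorphic. Uniqueness of power series coefficients gives $f_{pq}=0$. •

## 4. DISCRETE IMPLEMENTATION

**Step 0 (weights).** This step does not depend on $N$ or on the data.

By (10), for fixed $\chi$ the left side of (13) is continuous in $(a,t)$. By compactness, a finite family $\mathcal F$ of weights, each of norm at most $e^{C\nu}$, contains a solution of (13) for every $(a,t)$. Choose $\Lambda\ge2\pi L$ so large that, for every $\chi\in\mathcal F$ and every $a$,

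$$\sum_{p\in\Gamma_{\rm lex}}\ \sum_{q\in\Gamma_+,\ q_1>\Lambda}|T(p,q)|\le\delta, \tag{18}$$

and so that the sum (12) is at most $\delta$ whenever $k\mu\ge\rho\Lambda$. The *end blocks* are

$$Y_\pm=\{y\in Y:\ k(\rho\mp y_1)\le\Lambda\}.$$

For large $N$ they are disjoint, and their size is independent of $N$.

Only finitely many patterns $t$ are supported in $q_1\le\Lambda$. By the Lebesgue number lemma, a weight satisfying (13) can be read from a finite table, indexed by such a pattern and by the cell of a fixed grid containing $a$.

Finally, for each $p^0,q^0\in\Gamma_+$ with $p^0_1,q^0_1\le\Lambda$, use Lemma V to fix a weight whose array $T$ is within $\delta$, in $\ell^1$, of the unit vector at $(p^0,q^0)$.

All these requirements can be met with strict inequalities and involve only six derivatives of the weights. The weights may therefore be taken to be piecewise polynomials with rational coefficients.

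The remaining steps use the statistic

$$Z=\tau^n\sum_{r=1}^M\frac{\chi(x_r)}{E_a(x_r)\overline{E_{-b}(x_r)}}\left[I_r-\Big|\sum_{y\in S}s_yE_y(x_r)\Big|^2\right], \tag{19}$$

where $S$ is the set of radiators already decided.

**Step 1 (end blocks).** For each $(y,y')\in Y_+\times Y_-$, compute (19) with $a=b$, with $S$ empty, and with the weight assigned to $(k(b-y),k(y'+b))$. Round it to the nearest element of $\Sigma$. This estimates $s_y\bar s_{y'}$.

Choose a nonzero column $y'$ of the resulting matrix and set $s_{y'}=1$. That column gives the state of $Y_+$, and a nonzero row then gives the state of $Y_-$.

**Step 2 (sweep).** Visit the other radiators in order of decreasing $|y_1|$. For each value of $|y_1|$, visit first the row with $y_1\ge0$, by decreasing $y_2$, and then the opposite row, by increasing $y_2$.

At a radiator $a$ with $a_1\ge0$, put $t_q=s_{-b+q/k}$ for $q_1\le\Lambda$, and $t_q=0$ otherwise. Read the weight from the table, and take for $s_a$ the element of $\Sigma$ nearest to (19). If $a_1<0$, first apply the symmetry $(x,y)\mapsto(-x,-y)$, which preserves the model.

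**Lemma VI** - Let $s$ be $L$-anchored, let $N$ be large, and suppose that all earlier decisions are correct. For exact data, $Z$ is within $4\delta$ of $s_y\bar s_{y'}$ in Step 1, and within $4\delta$ of $s_a$ in Step 2.

*Proof* - In Step 1, $Z=\sum_{y,y'}s_y\bar s_{y'}K(y,y')$. By (11) and the choice of the weight, the error is at most $\delta+o(1)$.

In Step 2,

$$Z=\sum_{y\notin S}\sum_{y'\in Y}s_y\bar s_{y'}K(y,y')+\sum_{y\in S}\sum_{y'\notin S}s_y\bar s_{y'}K(y,y').$$

Every undecided radiator $y$ has $|y_1|\le a_1$ and $k(a-y)\in\Gamma_{\rm lex}$. Also $k\mu>\rho\Lambda$. The second sum therefore has modulus at most $\delta$, by (12) and the choice of $\Lambda$.

In the first sum, replacing $K$ by $T$ costs $o(1)$, by (11). Discarding the terms with $y'\notin Y_-$ costs at most $\delta$, by (18). What remains is within $\delta$ of $s_a$, by (13). •

We can now prove the main result.

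**Theorem I** - Fix $n\in\{1,2\}$, $P$, $L$ and $\rho,\theta\in(0,1]$. There are $N_0$ and $\varepsilon_0>0$, depending only on these parameters, with the following property. For $N\ge N_0$, the algorithm recovers every $L$-anchored state from the data (2):

(a) whenever $|\varepsilon_r|\le\varepsilon_0$ for all $r$;

(b) whenever $|\varepsilon_r|\le e^{-CN/N_c}$ for all $r$, if the states of the end blocks are supplied in place of Step 1;

(c) with probability $1-o(1)$, and with no states supplied, if the $\varepsilon_r$ are independent centred Gaussian variables of variance

$$\sigma^2\le e^{-CN/N_c}\,\frac{M}{\log N}.$$

Here $C$ depends only on $P$ and $L$. The algorithm uses $O(NM)$ arithmetic operations and elementary function evaluations, and $O(N+M)$ storage.

*Proof* - By Lemma VI and induction, all decisions are correct if the errors $\varepsilon_r$ contribute at most $5\delta$ to each statistic (19). Indeed, $9\delta$ is less than half the spacing of $\Sigma$. The matrix in Step 1 is nonzero because $s$ is anchored, and the normalization made there only fixes the common root of unity.

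On the window, $|E_aE_{-b}|\ge1/5$. Only finitely many weights occur, so their Riemann sums converge uniformly. For large $N$, the contribution of the errors is therefore at most

$$C\|\chi\|_2\max_r|\varepsilon_r|.$$

Taking the largest norm among all the weights gives (a). Step 2 uses only weights of norm at most $e^{C\nu}$, which gives (b).

For Gaussian errors, the contribution is Gaussian, with second moment at most

$$C\sigma^2\tau^n\|\chi\|_2^2\le C\sigma^2\|\chi\|_2^2/M.$$

If the constant in (c) is large enough, each of the $O(N)$ possible contributions in Step 2 exceeds $5\delta$ with probability $O(N^{-2})$. Step 1 involves $O(1)$ contributions, each of variance $O(1/\log N)$. A union bound gives (c).

Finally, keep the $M$ values of the field of the decided radiators in memory. Each evaluation of (19), and each update of this field, then costs $O(M)$. •

For the coarsest sampling, the costs are $O(N^2)$ operations and $O(N)$ storage. The method of [1] needs $O(N^3)$ operations per iteration and storage of order $N^4$.

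## 5. NEURAL NETWORK PROPERTIES

Let $P=1$, and clamp the end blocks at the values found in Step 1, or at the supplied values. For every other radiator $a$, let $Z_a(s)$ be the statistic of Step 2, evaluated with real values for the states of its predecessors. Consider the net

$$\frac{du_a}{dt}+u_a=\operatorname{Re}Z_a(s)-\frac12,\qquad s_a=g(\beta u_a). \tag{20}$$

It has the same form as the net in [1], with a triangular coupling in place of the energy gradient.

**Theorem II** - For every continuous $g:\mathbb R\to[0,1]$ and every $\beta\ge0$, the net (20) has exactly one equilibrium, which attracts all trajectories.

Suppose further that $g=(1+\tanh)/2$, that $\beta\ge40\log N$ and that $N$ is large. Under the hypotheses of Theorem I(a) or I(b), every component of the equilibrium is within $N^{-3}$ of the true state. Under those of Theorem I(c), this holds with probability $1-o(1)$.

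*Proof* - The input of each neuron depends continuously on its predecessors, and on no other neuron. If they converge, so does its input, and $u_a$ converges to the limit of that input. Induction proves the first statement.

For the second, suppose that all predecessors of $a$ are within $N^{-3}$ of their true values. Replacing them by the true values changes the square in (19) by at most $2/N$, and so changes $Z_a$ by $O(1/N)$. Since $\delta=1/20$, the proof of Theorem I puts $Z_a$ within $0.45+O(1/N)\le0.46$ of the true bit.

Hence $u_a$ has the correct sign and $|u_a|\ge0.04$. The error in $s_a$ is at most $e^{-0.08\beta}\le N^{-3}$, which completes the induction. •

## 6. LIMITS ON THE PERFORMANCE OF ANY ALGORITHM

The lower bounds rest on small clusters that radiate almost nothing into the window.

**Lemma VII** - There is a nonzero sum $f(\omega)=\sum_{p\in\Gamma}f_pe^{ip\cdot\omega}$, with $f_p\in\{0,\pm1\}$ and at most $C\nu^3$ nonzero terms, such that $|f(\omega)|\le Ce^{-c\nu}$ for real $|\omega|\le\theta$.

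*Proof* - See Appendix B. For $n=1$, polynomials this small were obtained in [5]. •

**Theorem III** - Fix the parameters as in Theorem I, and let $N$ be large. The following statements hold for every algorithm, regardless of its running time, and even if the states of end blocks of any fixed size are supplied.

(a) It cannot recover all $L$-anchored states under all errors with $|\varepsilon_r|\le Ce^{-cN/N_c}$.

(b) Under independent Gaussian errors with $\sigma^2\ge CM/\log N$, it fails with probability at least $1/2$ on some $L$-anchored state. If $P$ is even, this already holds for $\sigma^2\ge Ce^{-cN/N_c}M/\log N$.

*Proof* - For $y^0\in Y$ with $|y^0|\le k^{-1/2}$, we have, uniformly on the window,

$$\sum_pf_pE_{y^0-p/k}(x)=E_{y^0}(x)\,[f(\xi(x))+o(1)].$$

Since $|\xi(x)|\le\theta$, this field has modulus at most $Ce^{-c\nu}$.

For (a), consider two states with both tips on. In the first, the only other working radiators are the $y^0-p/k$ with $f_p=1$. In the second, they are those with $f_p=-1$. The two fields are bounded by $C\nu^3$ and differ by at most $Ce^{-c\nu}$. After adjusting the constants, the intensities also differ by at most $Ce^{-c\nu}$. The same data are then admissible for both states.

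For (b), let $P$ be even, so that $-1\in\Sigma$. Set both tips to one, give the radiators $y^0-p/k$ the states $f_p$, and turn off all others. Varying $y^0$ produces at least $N^{1/3}$ inequivalent states, whose intensities differ by at most $Ce^{-c\nu}$. Their data have pairwise Kullback–Leibler divergence at most $\mathcal K=Ce^{-2c\nu}M/\sigma^2$.

By Fano's inequality [16], the error probability for some state is at least

$$1-\frac{\mathcal K+\log2}{\tfrac13\log N}.$$

This proves the second claim. For arbitrary $P$, use $f=1$, so that $\mathcal K=CM/\sigma^2$. •

Theorem III(a) matches Theorem I(b), up to the constants $c$ and $C$. Theorem III(b) matches Theorem I(c) in its dependence on $M$ and $N$. For even $P$ it matches in $N/N_c$ too: with no side information, and for large $N/N_c$, the critical noise variance is

$$\sigma_*^2=\exp[-\Theta(N/N_c)]\,\frac{M}{\log N}.$$

Some restriction on the states is necessary. If only one radiator works, moving it to a neighbouring site changes the intensity by $O(1/k)$.

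Some restriction on the layout is also necessary. Place $2m$ equispaced radiators on a circle of radius $\rho\le1$, with $m=k\rho$, so that the arc spacing is half a wavelength. Let $|x|\le1/4$, and continue the angular position $\phi$ of a radiator to the strip $|\operatorname{Im}\phi|\le1$. There $\operatorname{Re}R^2\ge0.9$ and $|\operatorname{Im}R|\le\rho/3$, so the $j$-th Fourier coefficient of (1) in $\phi$ is $O(e^{m/3-|j|})$.

The alternating sum over the radiators retains only odd multiples of $m$, and is thus $O(me^{-2m/3})$. The states "even radiators on" and "odd radiators on" therefore have exponentially close intensities. No tolerance independent of $N$ exists for this ring.

## 7. CONCLUSIONS - HINTS FOR FUTURE RESEARCH

For large linear and square arrays with $2d/D\ge1$, every anchored state can be recovered from near-field intensities in quadratic time, at any fixed ratio $N/N_c$. The cost of exceeding the number of degrees of freedom is paid in precision. With known end blocks, a number of additional digits proportional to $N/N_c$ is necessary and sufficient.

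The results concern uncoupled scalar radiators at exact positions. We have not estimated $N_0$, $\Lambda$ or $\varepsilon_0$, which come from compactness and density arguments, and we make no claim about performance at a given array size.

The main open question is whether Theorem I(b) holds without supplying the end blocks. It would also be useful to characterize the planar layouts which behave like the square rather than the ring.

## APPENDIX A - RELEVANT TO LEMMA III

We may assume $\epsilon\le1$. Let $H$ be the sixfold primitive of $G$ whose derivatives of orders zero to five vanish at $i\kappa/2$. Integrating first horizontally and then vertically shows that $|H|\le C$ on $\Pi$, and that $H$ extends continuously to the lower side.

On $J$, the sixth distributional derivative of $H$ has $L^1$ norm at most $\epsilon$. Hence there is a polynomial $H_0$ of degree at most five with $|H-H_0|\le\epsilon$ on $J$. Put $X=1+\sup_\Pi|H-H_0|$, and let $\Delta_1$ be the disc $|z-i\kappa/2|\le\kappa/4$.

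By the two-constants theorem [17], $|H-H_0|\le X^{1-w}\epsilon^w$, where $w$ is the harmonic measure of $J$ in $\Pi$. The Poisson kernel is bounded below on $\Delta_1\times[-\kappa/2,\kappa/2]$, so that $w\ge c|J|$ on $\Delta_1$. Therefore

$$\sup_{\Delta_1}|H-H_0|\le X\epsilon^{c|J|}. \tag{A1}$$

Norms on the polynomials of degree at most five are equivalent. Hence

$$X\le C+C\sup_{\Delta_1}|H_0|\le C+CX\epsilon^{c|J|}.$$

If $C\epsilon^{c|J|}\le1/2$, then $X\le2C$, and the lemma follows from (A1) and Cauchy's estimate for the sixth derivative. Otherwise it follows from the assumed bound on $G$. •

## APPENDIX B - RELEVANT TO LEMMA VII

For bounded $\nu$, take $f=1$. For large $\nu$, put $j=\lfloor c_2\nu\rfloor$ and $l=\lceil j/\theta\rceil$, where $c_2$ is a small absolute constant. Take a block of $\Gamma$ containing the origin, with $l$ points on each side. Its size satisfies

$$j^n\nu\le l^n\le C\nu^3.$$

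Consider the $2^{l^n}$ sums over this block with coefficients in $\{0,1\}$, as functions of $\omega/\theta$. On the polydisc of radius two they are bounded by $l^ne^{Cl\theta}\le e^{C_3j}$. Here $C_3$ is absolute, once $\nu$ is large in terms of $c_2$.

Their Taylor coefficients of degree $i$ are thus at most $2^{-i}e^{C_3j}$. Truncating at degree $C_4j$, for a suitable absolute $C_4$, causes an error of at most $e^{-j}$ on the unit polydisc. Round the remaining coefficients, of which there are at most $Cj^n$, to precision $e^{-2j}$. There are at most $\exp(C_5j^{n+1})$ possible outcomes, with $C_5$ absolute.

If $c_2<(\log2)/C_5$, this is less than $2^{l^n}$, so two distinct sums have the same outcome. Their difference $f$ has coefficients in $\{0,\pm1\}$ and satisfies $|f|\le Ce^{-j}$ for $|\omega|\le\theta$. •
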